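# Exact Polynomial-Time Matching of Almost All Large Rank Correlation Matrices, for Marginals with Small Atoms and Regular Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian copula is the standard means of constructing a random vector with given marginals and given rank correlations. For a fixed common marginal, it reaches a vanishing fraction of the $d\times d$ correlation matrices as $d\to\infty$. We give a construction that reaches a fraction tending to one, by volume. The marginals may differ across coordinates. Each must have atoms below an absolute constant and satisfy a right-tail condition that excludes finite supports. All continuous distributions qualify, as do Poisson and negative binomial distributions of large scale and discrete Pareto distributions with index near one. Marginals and rank correlations are matched exactly. The setup takes an expected number of real-number operations polynomial in $d$, given certain univariate summaries of the marginals. The method runs a martingale whose coordinates become nearly uniform and then rounds it to the supports, passing the rounding error to coordinates ever farther out in the tails. The result is asymptotic, and its constants are not of practical size.

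**Keywords:** multivariate distribution; unbounded discrete distribution; rank correlation; copula; random correlation matrix.

## 1 Introduction

Let $F_1,\dots,F_d$ be distribution functions, and let $R$ belong to $\mathcal E_d$, the set of $d\times d$ correlation matrices. The *rank-correlation matching* problem asks for a random vector $\mathbf X$, and a way of sampling it, such that

$$X_i\sim F_i,\qquad \operatorname{Corr}(F_i(X_i),F_j(X_j))=R_{ij}\quad\text{for all } i,j. \tag{1}$$

The Gaussian-copula, or NORTA, approach (Cario and Nelson, 1997) reduces (1) to one equation per pair of coordinates. Avramidis et al. (2009) solve these equations for discrete marginals. Avramidis (2011) shows that their solutions are unique and solves them to any accuracy for unbounded supports. The pairwise solutions must also form a positive semi-definite matrix, however, and the simulations of Ghosh and Henderson (2003) show that this soon becomes rare as $d$ grows. The chessboard distributions of Ghosh and Henderson (2002) reach more matrices, through a linear program with exponentially many variables.

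Recent work clarifies when a solution exists. For continuous marginals, (1) is solvable for every $R$ if and only if $d\le9$ (Devroye and Letac, 2015; Wang and Zhang, 2026). Hansen (2026) proves that a fraction of $\mathcal E_d$ tending to one consists of correlation matrices of random sign vectors. Multiplying the signs by a common uniform variable then solves (1) for continuous marginals. His proof ranges over exponentially many sign vectors and gives no efficient sampler. We know of no earlier polynomial-time method that succeeds on a non-vanishing fraction of $\mathcal E_d$, even for uniform marginals.

Discrete marginals look harder still. A typical $R$ has about $k$ eigenvalues of order $(k/d)^2$ or less, so the centered vector $(F_i(X_i))_i$ must be almost orthogonal to many given directions. Finding a sign vector that satisfies Gaussian constraints to comparable precision is intractable under standard lattice assumptions (Vafa and Vaikuntanathan, 2025). This comparison is only motivation, and we claim no lower bound.

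Our contribution is a polynomial-time algorithm that solves (1) exactly for a fraction of $\mathcal E_d$ tending to one, provided the marginals have small atoms and regular right tails. It covers continuous, discrete unbounded, and mixed problems. In the pairwise problem an infinite tail is something to truncate, but our construction depends on it. The values of $F_i(X_i)$ accumulate at 1, so a few coordinates can be adjusted in very fine steps, and they absorb the rounding errors of all the others.

Section 2 states the result. Section 3 describes a typical correlation matrix. Section 4 builds a vector with nearly uniform coordinates and adjustable covariance, and Section 5 rounds it to the given marginals. Section 6 removes the remaining error.

## 2 The Main Result

### 2.1 Statement

Call a distribution function $F$ *$c$-regular* if:

* **(A)** no atom of $F$ has mass above $c$;
* **(T)** for every $t\in(0,1/2]$ there is an $x$ with $t^{1.01}\le 1-F(x)\le t$.

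A *box copula* is a finite mixture of uniform distributions on axis-parallel boxes in $[0,1]^d$ that has uniform marginals. To sample from it, one picks a box and a uniform point $\mathbf V$ in that box.

We count operations on real numbers. These include standard linear algebra, univariate and bivariate normal probabilities, and the generation of uniform and normal variates. A marginal is accessed through $F_i$, $F_i^{-1}$, the integrals $\int_0^uF_i(F_i^{-1}(v))\,dv$, and the mean $\mu_i$ and standard deviation $\sigma_i$ of $F_i(X_i)$. For a marginal on the nonnegative integers, only the last two involve infinite sums. Their truncation errors are bounded in Avramidis (2011, Lemma 3).

**Theorem 1** *There exist an absolute constant $c_0>0$, sets $\mathcal G_d\subset\mathcal E_d$ with $\operatorname{vol}(\mathcal G_d)/\operatorname{vol}(\mathcal E_d)\to1$, and a randomized algorithm with the following property. Given $R\in\mathcal G_d$ and any $c_0$-regular $F_1,\dots,F_d$, the algorithm returns a box copula for which $X_i=F_i^{-1}(V_i)$ satisfies (1) exactly. Its expected number of operations is bounded by a fixed polynomial in $d$.*

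**Remark 2** Continuous distributions are $c_0$-regular. For an integer-valued one, put $t_j=1-F(j)$ and take the first $j$ with $t_j\le t$. The inequality $t_j\ge t^{1.01}$ holds for $t$ above any fixed threshold once the atoms are small enough. Below the threshold it holds if $t_j/t_{j-1}\ge t^{0.01}$.

* For the discrete Pareto($\alpha$) with $\alpha\le2$, this ratio is at least $1/4$. Regularity follows for $\alpha$ near 1.
* For the negative binomial with masses $\binom{s+k-1}{k}p^s(1-p)^k$, the ratio is at least $(1-p)\min(s,1)$. Regularity follows for large $s$ with $p$ fixed, and for small $p$ with $s$ fixed.
* For the Poisson($\lambda$), the ratio is at least $\lambda/(\lambda+j+1)$, and $t<e^{-j}$ when $j>10\lambda$. Regularity follows for large $\lambda$.

**Remark 3** For a fixed non-degenerate common marginal, the Gaussian copula reaches a vanishing fraction of $\mathcal E_d$. Its rank correlation is a strictly increasing Hermite series $r(\rho)=\sum_{k\ge1}a_k^2\rho^k$, with $a_1\ne0$. Also $a_k\ne0$ for some $k\ge3$, because $F(X)$ is bounded.

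A typical $R$ has off-diagonal entries $O(d^{-0.4})$, so the same holds for a correlation matrix $(\rho_{ij})$ with $r(\rho_{ij})=R_{ij}$. Hence $(\rho_{ij}^k)\succeq I/2$, and Schur's product theorem gives $R\succeq a_k^2I/2$. But the smallest eigenvalue of a typical $R$ tends to zero (Hansen, 2026, Lemma 1).

### 2.2 Preliminaries

The letters $C,c$ denote positive absolute constants. We fix a number $\varepsilon>0$ that is small relative to them, then a large integer $s_1$, and then $c_0$. Limits refer to $d\to\infty$ and are uniform in the other data. We take $\mathcal G_d$ empty for small $d$.

A quantity is *negligible* if it is $O(d^{-k})$ for every $k$. An event is *overwhelming* if its complement has negligible probability. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $W_1,W_2$ for the Wasserstein distances.

Let $G_i$ be the law of the *score* $(F_i(X_i)-\mu_i)/\sigma_i$, and put $g_i=(1-\mu_i)/\sigma_i$. Write $q_\nu$ for the quantile function of a law $\nu$, and put $q(u)=\sqrt3(2u-1)$. By (A), $u\le F_i(F_i^{-1}(u))\le u+c_0$. Therefore $1/4\le\sigma_i\le1/3$ and

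$$\sup_u|q_{G_i}(u)-q(u)|\le Cc_0,\qquad G_i(x,\infty)\ge(g_i-x)/4\quad\text{for }0\le x\le g_i. \tag{2}$$

Factor $R=UU^\top$, where $U$ has unit rows $u_1,\dots,u_d\in\mathbb R^{d+1}$. We seek a random vector $z$ with $\mathbb Ezz^\top=I$ such that the coordinates of $x=Uz$ have the laws $G_i$. For a set $S$ of indices, $U_S$ consists of the rows in $S$, and $P_S$ is the orthogonal projection on their span.

## 3 A Typical Correlation Matrix

If the $u_i$ are independent and uniform on the unit sphere, then $R$ is uniform on $\mathcal E_d$ (e.g., Hansen, 2026, Lemma 1). We obtain the $u_i$ by normalizing the rows of a standard normal matrix $Z$. The properties below do not depend on the choice of the factor $U$.

### 3.1 Subsets of Rows

Let $s_2$ be the largest integer with $8^{s_2}\le d^{0.9}$. Give each index, independently of the others and of $U$, a *level*. It equals $s$ with probability $8^{-s}$ for $1\le s\le s_2$, and equals 0 otherwise. Put $N_s=8^{-s}d$. Let $\Lambda_0$ contain all indices, and for $1\le s<s_2$ let $\Lambda_s$ contain those of level $s$ or $s+1$.

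**Lemma 4** *There are sets $\mathcal G_d$ of relative volume tending to one on which the following hold.*

*(i) $\|U\|\le3$, $\max_i(R^{-1})_{ii}\le d^{1.01}$, and $\|U_SU_S^\top-I\|\le C(|S|/d)^{1/3}$ for all $S$.*

*(ii) The matrix $R^{(2)}=(R_{ij}^2)$ satisfies $R^{(2)}\succeq I/2$. Its inverse has norm at most 5 on $\ell_\infty$, and maps the all-ones vector $\mathbf 1$ to a vector with entries $1/2+o(1)$.*

*(iii) With overwhelming probability over the levels, the following hold for all $s<s_2$. If $p\in A\subset\Lambda_s$ and $|A|\ge d^{0.01}$, then*

$$\|u_p-P_{A^c}u_p\|^2\ge c\,8^{-s}(|A|/N_s)^3. \tag{3}$$

*If $z\perp u_i$ for all $i\notin\Lambda_s$, then*

$$\|Uz\|^2\le C8^{-s}\|z\|^2. \tag{4}$$

*Proof.* For $k\le n$, the singular values of a standard normal $k\times n$ matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

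Part (i). This fact bounds $\|U\|$. With a union bound it also gives $\|U_SU_S^\top-I\|\le C\sqrt{(k/d)\log(ed/k)}$ for all $k$ and all $S$ of size $k$.

Each diagonal entry of $(ZZ^\top)^{-1}$ has the law of $1/\chi^2_2$. Taking moments of order $0.999$ shows that the trace is at most $d^{1.005}$ with probability tending to one. The eigenvectors of $ZZ^\top$ are Haar distributed, so their squared entries are all $O(\log d/d)$. Hence $(R^{-1})_{ii}=\|Z_i\|^2((ZZ^\top)^{-1})_{ii}\le d^{1.01}$.

Part (ii). Let $D$ have zero diagonal and off-diagonal entries $R_{ij}^2-1/(d+1)$. The kernel $\langle u,u'\rangle^2-1/(d+1)$ on the sphere has rank $O(d^2)$ and eigenvalues $O(d^{-2})$. So a term of $\mathbb E\operatorname{tr}D^4$ with four distinct indices is $O(d^{-6})$. Each of the $O(d^3)$ other terms is $O(d^{-4})$. Thus $\|D\|\to0$ in probability, and $R^{(2)}\succeq I/2$.

Given $u_i$, the entries of row $i$ are independent. Therefore, with probability tending to one, $\sum_{j\ne i}R_{ij}^2=1+o(1)$ and $\sum_{j\ne i}R_{ij}^4\le4/d$ for all $i$. If $R^{(2)}a=e$, it follows that $|a_i-e_i|\le2d^{-1/2}\|a\|\le4\|e\|_\infty$. This proves the norm bound. The last claim follows from the row sums.

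Part (iii). Condition on levels with $|\Lambda_s|\le2N_s$, an overwhelming event. If $|A|=j$, the left side of (3) is the squared length of the projection of $u_p$ on an independent subspace of dimension $j+1$. For $t<1$, it is below $t(j+1)/(d+1)$ with probability at most $(et)^{(j+1)/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). There are at most $j(2eN_s/j)^j$ pairs $(p,A)$. Taking $t=c(j/N_s)^2$ makes the total probability at most $e^{-j}$.

For (4), project the rows $Z_i$, $i\in\Lambda_s$, on the orthogonal complement of the other rows. The result is a standard normal $|\Lambda_s|\times(|\Lambda_s|+1)$ matrix, whose norm is at most $C\sqrt{N_s}$ with overwhelming probability. Markov's inequality converts these joint bounds into bounds conditional on $U$. □

By part (i), if $|S|\le\alpha d$ with $1/d\le\alpha\le c$, then

$$P_S\preceq2\sum_{j\in S}u_ju_j^\top,\qquad\Big\|P_S-\sum_{j\in S}u_ju_j^\top\Big\|+\max_{i\notin S}\|P_Su_i\|\le C\alpha^{1/3}. \tag{5}$$

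### 3.2 Prescribing the Variances

We need covariance matrices that give each $\langle u_i,z\rangle$ a prescribed variance $v_i$, and that average to $I$ when $v$ is random. Let $\mathcal V=\{v\in[\varepsilon^2/2,\,1.6]^d:\sum_iv_i=d\}$. With $f(t)=1/\max(t,1/C_0)$, define

$$\Gamma_0(v)=f\Big(I+\sum_i(v_i^{-1}-1)u_iu_i^\top\Big),\qquad w_i(v)=\Gamma_0(v)u_i-v_iu_i.$$

Thus $0\preceq\Gamma_0(v)\preceq C_0I$.

**Lemma 5** *The absolute constant $C_0$ and the sets $\mathcal G_d$ can be chosen so that, for all sequences $v,v'\in\mathcal V$ with $\langle v,v'\rangle/d\to1$,*

$$\frac1d\operatorname{tr}\big[(\Gamma_0(v)-I)(\Gamma_0(v')-I)\big]\to0,\qquad\frac1d\sum_i|\langle w_i(v),w_i(v')\rangle|\to0. \tag{6}$$

*The vectors $v,v'$ may depend on $U$.*

*Proof.* Replace the absolute values by a vector of signs $e\in\{\pm1\}^d$. On $\{\|U\|\le3\}$, both expressions are $O(d^{-1/2})$-Lipschitz in $U$ for the Frobenius norm. They are $O(1)$-Lipschitz in $(v,v')$ for the maximum norm. These constants may depend on $\varepsilon$. We may therefore replace $U$ by the first $d$ columns of $Z/\sqrt d$.

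Apply Gaussian concentration to bounded Lipschitz extensions of the two expressions. A deviation of fixed size from the mean has probability $e^{-\Omega(d^2)}$, whereas a net of fixed mesh for $(v,v',e)$ has $e^{O(d)}$ points. It thus suffices to prove (6) in probability for deterministic sequences $v,v',e$.

Pass to a subsequence on which their joint empirical distribution converges. A normalized square Gaussian matrix converges in $*$-moments to a circular element $\mathsf c$ that is free from bounded deterministic diagonal matrices (Voiculescu, 1991; Dykema, 1993). As $f$ is continuous, we may compute in the limit algebra, with trace $\varphi$.

Put $a=1-v$, $a'=1-v'$, and $r=\mathsf c\mathsf c^*-1$. Then $a$, $a'$, $aa'$ and $r$ are centered. Moreover $\|a\|\le1$, $\varphi(a^2)\le0.6$, $\|r\|=3$ and $\varphi(r^2)=1$.

On the free product Hilbert space, a centered self-adjoint $b$ is the sum of a creation part, a neutral part and an annihilation part. Their norms are at most $\varphi(b^2)^{1/2}$, $\|b\|$ and $\varphi(b^2)^{1/2}$. In an alternating product of length $n$, only $2n+1$ terms survive: creations on the left, at most one neutral factor, and annihilations on the right. Hence $\|(ar)^k\|\le Ck\,0.6^{k/2}$ for $k\geq1$; compare Haagerup and Larsen (2000).

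So $1+ar$ has an inverse of norm at most $C$. With $y=v^{-1}-1$ we have $1+y\mathsf c\mathsf c^*=v^{-1}(1+ar)$, and Woodbury's identity gives

$$\Gamma:=(1+\mathsf c^*y\mathsf c)^{-1}=1-\mathsf c^*(1+ar)^{-1}a\,\mathsf c,\qquad\mathsf c\Gamma-v\mathsf c=v\sum_{k\ge1}(-ra)^k\mathsf c.$$

Let $C_0\ge1$ be the resulting absolute bound on $\|\Gamma\|$. The same bound holds with $\theta a$ in place of $a$, for $0\le\theta\le1$. By continuity in $\theta$, we get $1+\mathsf c^*y\mathsf c\succeq1/C_0$. Thus $\Gamma$ is the limit of $\Gamma_0(v)$.

The two limits in (6) are therefore

$$\varphi\big[(1+ar)^{-1}a(1+r)(1+a'r)^{-1}a'(1+r)\big]\quad\text{and}\quad\sum_{k,l\ge1}\varphi\big[v'ev(-ra)^k(1+r)(-a'r)^l\big].$$

Expand the series, treat $aa'$ as one letter, and split $v'ev$ into a scalar and a centered part. Every term is then an alternating product of centered free elements, so its trace is zero. □

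From now on $R\in\mathcal G_d$ is fixed, and probabilities refer to the algorithm.

## 4 Nearly Uniform Scores

### 4.1 Removal of Exceptional Directions

Lemma 5 controls averages. A correction of small rank gives control of every direction and every coordinate.

**Lemma 6** *Let $v$ be a random element of $\mathcal V$, and let $v'$ be an independent copy. Suppose that $\max_i|\mathbb Ev_i-1|\to0$ and that $\langle v,v'\rangle/d\to1$ in probability. There are a nonrandom orthogonal projection $\Pi$ and a nonrandom set $S$ such that*

$$\Gamma(v)=(I-P_S)\big[(I-\Pi)\Gamma_0(v)(I-\Pi)+\Pi\big](I-P_S)+\sum_{i\in S}v_iu_iu_i^\top$$

*satisfies $0\preceq\Gamma(v)\preceq CI$, $\|\mathbb E\Gamma(v)-I\|\to0$, and*

$$\max_i\sup_{\|a\|=1}\mathbb E\langle a,\Gamma(v)u_i-v_iu_i\rangle^2\to0. \tag{7}$$

*Proof.* Put $D=\mathbb E\Gamma_0(v)-I$ and $D_i=\mathbb Ew_i(v)w_i(v)^\top$. Then $\|D\|_F^2$ is the expectation of the trace in (6), and $\|D_i\|_F^2=\mathbb E\langle w_i(v),w_i(v')\rangle^2$. By Lemma 5 and boundedness,

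$$\alpha:=d^{-1}\Big(1+\|D\|_F^2+\sum_i\|D_i\|_F^2\Big)\to0.$$

Let $\Pi$ project on the eigenvectors of $D$ whose eigenvalues exceed $\alpha^{1/4}$ in absolute value. Its rank is at most $\alpha^{1/2}d$. Let $S$ contain the indices with $\|\Pi u_i\|>\alpha^{1/8}$ or $\|D_i\|_F>\alpha^{1/4}$. Since $\|U\|\le3$, we have $|S|\le10\alpha^{1/4}d$.

The bracketed matrix has mean $I+o(1)$. By (5), the sum over $S$ has mean $P_S+o(1)$. This gives $\|\mathbb E\Gamma-I\|\to0$.

For $i\in S$, Lemma 4(i) gives $\Gamma u_i=v_iu_i+o(1)$. For $i\notin S$, both $P_Su_i$ and $\Pi u_i$ are $o(1)$, so $\Gamma u_i-v_iu_i=(I-P_S)(I-\Pi)w_i+o(1)$. This proves (7). □

It is enough to know $D$ and the $D_i$ to Frobenius accuracy $1/d$. Hence polynomially many samples of $v$ yield suitable $\Pi$ and $S$ with overwhelming probability.

### 4.2 A Martingale with Adjustable Covariance

Put $\tau_0(x)=(3-x^2)^+/2$ and $\tau=\tau_0+C_1\varepsilon^2$, where the absolute constant $C_1$ is chosen below. The equation $d\zeta=-\zeta\,dt+\sqrt{2\tau(\zeta)}\,dB$ defines a perturbed Jacobi diffusion with Lipschitz coefficients. It has a stationary law $\gamma$ with density

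$$p(x)\propto\exp\{-(x^2-3)^+/(2C_1\varepsilon^2)\},$$

because $(\tau p)'=-xp$. Thus $\gamma$ is uniform on $[-\sqrt3,\sqrt3]$, apart from tails of mass and width $O(\varepsilon^2)$.

Let $\mathcal H$ be the set of symmetric matrices $H$ with $\|H\|\le1$ and $u_i^\top Hu_i=0$ for all $i$. The *covariance rate* of a continuous martingale is the time derivative of its quadratic-variation matrix.

**Proposition 7** *Fix $\eta>0$. For large $d$ and every $H\in\mathcal H$, there is a continuous martingale $z(t)$, $0\le t\le1$, with $z(0)=0$ and covariance rate at most $CI$, such that $x(t)=Uz(t)$ satisfies*

$$\|\mathbb Ez(1)z(1)^\top-I-\varepsilon H\|\le C\varepsilon^2,\qquad\max_iW_2(x_i(1),\gamma)\le\eta,\qquad\mathbb E\big(\|x(1)\|/\sqrt d-1.1\big)^+\le\eta.$$

*It can be simulated on a polynomial grid of times in polynomial time, after a polynomial-time setup that succeeds with overwhelming probability.*

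*Proof.* Put $\eta'=\min(\eta/3,\varepsilon^2)$ and choose $T$ with $2e^{-T}\le\eta'$. Consider the Euler chain

$$\zeta_{k+1}=(1-h)\zeta_k+\sqrt{2h\tau(\zeta_k)}\,n_k,\qquad\zeta_0\sim\gamma,$$

with independent standard normal $n_k$. Choose $h=T/k_0\le\varepsilon^2$ so small that $W_2(\zeta_k,\gamma)\le\eta'$ for all $k\le k_0$. These choices do not depend on $d$.

We build a vector version of this chain. Let $\xi_0$ have independent coordinates of law $\gamma$, let $z_0=0$, and define

$$z_{k+1}=(1-h)z_k+\sqrt{2h}\,\Sigma_k^{1/2}\mathbf n_k,\qquad\xi_k=Uz_k+(1-h)^k\xi_0,$$

with independent standard normal vectors $\mathbf n_k$.

To define $\Sigma_k$, let $m$ be the average over $i$ of $\tau_0(\xi_{k,i})+\varepsilon^2$. Put $v_i=(\tau_0(\xi_{k,i})+\varepsilon^2)/m$ if $m\ge0.95$, and $v=\mathbf 1$ otherwise. Then $v\in\mathcal V$. Let $\Gamma=\Gamma(v)$ be given by Lemma 6, whose hypotheses are checked below. With $A=(I+\varepsilon H)^{1/2}$, put

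$$r_i=u_i^\top\big[A\Gamma A-\Gamma-\tfrac\varepsilon2(H\Gamma+\Gamma H)\big]u_i,\qquad a=(R^{(2)})^{-1}\big((C_1-1)\varepsilon^2\mathbf 1-mr\big).$$

Here $|r_i|\le C\varepsilon^2$. By Lemma 4(ii), a large $C_1$ ensures $0\le a_i\le C\varepsilon^2$. Set

$$\Sigma_k=mA\Gamma A+\sum_ia_iu_iu_i^\top.$$

Then $0\preceq\Sigma_k\preceq CI$. When $m\ge0.95$, the condition $u_i^\top Hu_i=0$ gives

$$u_i^\top\Sigma_ku_i=\tau(\xi_{k,i})+m\langle u_i+\varepsilon Hu_i,\ \Gamma u_i-v_iu_i\rangle. \tag{8}$$

We prove two statements by induction on $k$:

1. $\max_iW_2(\xi_{k,i},\zeta_k)\to0$.
2. For an independent run $\xi'$, the empirical law of the pairs $(\xi_{k,i},\xi'_{k,i})$ converges weakly, in probability, to the law of two independent copies of $\zeta_k$.

Both hold for $k=0$. Suppose they hold for $k$. Then $m$ converges in probability to $\mathbb E\tau_0(\zeta_k)+\varepsilon^2=1+O(\varepsilon^2)$, and the hypotheses of Lemma 6 follow. By (7), the last term of (8) tends to zero in $L^2$, uniformly in $i$.

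Given the past, $\xi_{k+1,i}$ is normal with mean $(1-h)\xi_{k,i}$ and variance $2hu_i^\top\Sigma_ku_i$. This proves statement 1 for $k+1$. The conditional covariance of $\xi_{k+1}$ has bounded norm. By the Gaussian Poincaré inequality, the empirical average of a bounded Lipschitz function of the pairs has conditional variance $O(1/d)$. Its conditional mean has the required limit by (8) and the induction hypothesis. This proves statement 2.

The vector $z_{k_0}$ is a sum of conditionally normal increments, with covariances $2h(1-h)^{2(k_0-1-k)}\Sigma_k$. The scalar weights sum to $1+O(\varepsilon^2)$. Realize these increments by Brownian motion on consecutive subintervals of $[0,1]$, with lengths proportional to the weights. This defines $z(t)$, with $z(1)=z_{k_0}$.

The first bound holds because $\mathbb E\Sigma_k=I+\varepsilon H+O(\varepsilon^2)$. The second follows from statement 1 and $x(1)=\xi_{k_0}-(1-h)^{k_0}\xi_0$. Statement 1 also gives uniform integrability of the squares. With statement 2, it shows that $\|\xi_{k_0}\|^2/d\to\mathbb E\zeta_{k_0}^2=1+O(\varepsilon^2)$ in $L^1$, which yields the third bound. □

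### 4.3 Confinement

We next keep the coordinates within the range of the scores, and reserve a small random set of them for use in the tails. Put

$$\kappa=\varepsilon^{3/2},\qquad\omega=\varepsilon^{7/4},\qquad\beta=\varepsilon^{20},\qquad\eta=\beta^3,\qquad b=(1-\kappa)\sqrt3+\omega.$$

Let the *reserve* $S$ contain each index independently with probability $\beta^2$. Let $y_i$ have the mean-zero density that is constant on $[-1,0]$, constant on $[0,g_i]$, and zero elsewhere. Its two values lie in $[1/5,1]$.

Write $y_i$ as a Lipschitz function of $B_i(1)$, for independent Brownian motions $B_i$. As in Bass (1983), $y_i(t)=\mathbb E[y_i\mid B_i(t)]$ is a martingale with bounded variance rate. All of this is independent of $z$.

**Proposition 8** *For $H\in\mathcal H$, one can sample in polynomial time a mean-zero vector $\tilde z$, jointly with $S$ and the $y_i$, such that $\tilde x=U\tilde z$ satisfies*

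$$\|\mathbb E\tilde z\tilde z^\top-I-\varepsilon H\|\le C\kappa,\qquad\max_iW_2\big(\tilde x_i/(1-\kappa),\gamma\big)\le C\varepsilon^{10}.$$

*With overwhelming probability,*

$$\tilde x_i=y_i\ \ (i\in S),\qquad|\tilde x_i|\le b+\omega\ \ (i\notin S),\qquad\|\tilde x\|^2\le2.1d. \tag{9}$$

*Proof.* We freeze coordinates that reach a boundary, as in Lovett and Meka (2015). Run a process $\tilde z(t)$ from the origin for $0\le t\le2$. At each multiple of $1/d$, update the set $J$, which consists of $S$ and the indices with $|\tilde x_i|\ge b$. Between updates:

* on $[0,1]$, take $d\tilde z$ in the span of $\{u_i:i\in J\}$, with $d\tilde x_i=dy_i(t)$ for $i\in S$ and $d\tilde x_i=0$ for $i\in J\setminus S$;
* on $[1,2]$, take $d\tilde z=(1-\kappa)(I-P_J)\,dz(t-1)$.

Stop at the first update at which $|J|\ge\beta d$ or $\|\tilde x\|^2\ge2d$. The final value is $\tilde z$.

Consider the martingale $e(t)=\tilde z(t)-(1-\kappa)z((t-1)^+)$. Its covariance rate is at most $CP_J$ before the stop, and at most $CI$ after it. Before the stop and while $i\notin J$, the variance rate of $\langle u_i,e\rangle$ is at most $C\beta^{2/3}$, by (5).

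An index outside $S$ can join $J$ only if $\sup_t|x_i(t)|\ge\sqrt3+\omega/2$, or if $|\langle u_i,e\rangle|$ first reaches $\omega/2$. Apply Doob's inequality to $(|x_i(t)|-\sqrt3-\omega/4)^+$, and the exponential martingale inequality to $\langle u_i,e\rangle$. The probability of joining is at most

$$\frac4\omega\big(\eta+Ce^{-c\varepsilon^{-1/4}}\big)+2e^{-c\omega^2\beta^{-2/3}}\le\beta^2.$$

So each index belongs to the final $J$ with probability at most $2\beta^2$. By (5) and $\|U\|\le3$, the covariance of $e$ up to the stop is at most $C\beta^2I$.

A stop due to $|J|$ has probability at most $2\beta$. A stop due to $\|\tilde x\|$ requires $\sup_t\|x(t)\|\ge1.2\sqrt d$, or $\|Ue\|\ge0.2\sqrt d$ at the stop. Its probability is at most $10\eta+C\beta^2$. Hence $\mathbb Ee(2)e(2)^\top\preceq C\beta I$. The two displayed bounds now follow from Proposition 7.

With overwhelming probability, no coordinate moves by more than $\omega$ between updates. This gives the last two parts of (9).

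For the first part, we show that a stop by time 1 is negligible. We may assume $|S|\le2\beta^2d$. On $[0,1]$ the covariance rate of $\tilde z$ then has norm at most $C$ and trace at most $C\beta^2d$. So $\|\tilde z\|^2$ has drift at most $C\beta^2d$ and variance rate at most $C\|\tilde z\|^2$. Stopping it at level $d$ and using the exponential inequality gives $\sup_{t\le1}\|\tilde z\|^2\le C\beta^2d$, overwhelmingly. Every index in $J\setminus S$ has $|\tilde x_i|\ge1$. Thus both $|J|$ and $\|\tilde x\|^2$ remain below $C\beta^2d<\beta d$. □

## 5 Rounding to the Given Marginals

### 5.1 Preliminaries

For a law $\nu$, put $\psi_\nu(t)=\int(x-t)^+\nu(dx)$. Write $\nu\le_{\rm cx}\chi$ if the two laws have equal means and $\psi_\nu\le\psi_\chi$. For equal means, this is equivalent to $\int_0^u(q_\nu-q_\chi)\ge0$ for all $u$. It is also equivalent to the existence of a *martingale coupling*, meaning $X\sim\nu$ and $Y\sim\chi$ with $\mathbb E[Y\mid X]=X$ (Strassen, 1965).

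The next proof uses tangent lines in the manner of Chacon and Walsh (1976).

**Lemma 9** *Let $\nu\le_{\rm cx}\chi$ be supported in $[-\sqrt3-\delta,\sqrt3+\delta]$, where $\delta\le c$. Suppose that $\psi_\nu$ and $\psi_\chi$ are within $\delta$ of the corresponding function of the uniform law on $[-\sqrt3,\sqrt3]$. Then there is a martingale coupling with $|Y-X|\le C\sqrt\delta$.*

*Proof.* Divide $[-\sqrt3,\sqrt3]$ into equal cells whose length $h$ is a large constant times $\sqrt\delta$. At each cell midpoint $m$, take a supporting line $T_m$ of $\psi_\chi$. The function $\psi=\max(\psi_\nu,\max_mT_m)$ is convex and lies between $\psi_\nu$ and $\psi_\chi$. So $\psi=\psi_{\nu'}$ for a law $\nu'$ with $\nu\le_{\rm cx}\nu'\le_{\rm cx}\chi$.

At midpoints, $\psi=\psi_\chi$. At a cell endpoint $t$, strong convexity of the function of the uniform law gives

$$T_m(t)\le2\psi_\chi\big(\tfrac{t+m}2\big)-\psi_\chi(m)\le\psi_\nu(t)+4\delta-ch^2\le\psi_\nu(t).$$

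Thus $\psi=\psi_\nu$ at endpoints. By the equality case of Jensen's inequality, a martingale coupling cannot cross a point where the two functions agree. Composing couplings from $\nu$ to $\nu'$ and from $\nu'$ to $\chi$ proves the lemma. □

Our rounding tool is the Gram–Schmidt walk of Bansal et al. (2019). Some indices are *active*, and each of them has an interval that contains $x_i=\langle u_i,z\rangle$. An index is *alive* if it is active and $x_i$ is interior to its interval. Let $A$ be the set of alive indices. Choose a *pivot* $p\in A$, and keep it until it is no longer alive. One step is

$$z\leftarrow z+\delta\,\mathbf d,\qquad\mathbf d=\frac{u_p-P_{A^c}u_p}{\|u_p-P_{A^c}u_p\|^2}.$$

Here $\delta$ is the largest positive or the largest negative move that respects all intervals, with probabilities that give it mean zero. The step changes $x_p$ by $\delta$, fixes the coordinates outside $A$, and removes at least one index from $A$. The first bound below is a variant of the covariance bound of Harshaw et al. (2024).

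**Lemma 10** *Run the walk up to a stopping time, and let $\Delta$ be the displacement of $z$. Suppose that $\|\mathbf d\|^2\le K$ at every step, and that the interval of every pivot has length at most $\ell$. Then $\mathbb E\Delta\Delta^\top\preceq K\ell^2I$. If at most $j$ pivots are used, where $j\ge d^{0.01}$, then $\|\Delta\|^2\le2jK\ell^2$ with overwhelming probability.*

*Proof.* Call the steps that share a pivot a *phase*. Let $V_t$ be the span of $u_p$ and the $u_i$, $i\notin A$, at step $t$, and let $V_0=\{0\}$. These spaces increase. In a phase that starts at step $t_0$, the direction $\mathbf d_t$ lies in $V_t\ominus V_{t_0-1}$. Different phases therefore move in orthogonal subspaces.

Fix a unit vector $a$, and let $\alpha_t$ be the squared length of its projection on $V_t\ominus V_{t_0-1}$. Then $\langle a,\mathbf d_t\rangle^2\le K\alpha_t$. Within a phase, $\alpha_t$ is predictable and nondecreasing. Its increments, counted from zero in each phase, sum to at most 1 over the whole run.

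The pivot coordinate is a martingale in an interval of length at most $\ell$. So, from any step on, the conditional expectation of the remaining sum of $\delta_t^2$ in the phase is at most $\ell^2$. Summation by parts gives $\mathbb E\sum_t\delta_t^2\alpha_t\le\ell^2$, which proves the first claim.

By orthogonality, $\|\Delta\|^2=\sum_n\|\Delta_n\|^2$, where $\Delta_n$ is the displacement in phase $n$. Given the earlier phases, $\|\Delta_n\|^2$ has mean at most $K\ell^2$. Burkholder's inequality, applied to the pivot coordinate and then to $\Delta_n$, bounds its $k$-th moment by $C_k(K\ell^2)^k$. Applying the same inequality to the centered sum bounds $\mathbb P(\|\Delta\|^2>2jK\ell^2)$ by $C_kj^{-k/2}$, for every even $k$. □

### 5.2 Assignment of Intervals

Put $\ell_s=C_2\sqrt\kappa\,4^{-s}$, with $C_2$ a large absolute constant, and $\theta_s=2^{-s/10}$. Levels up to $s_1$ are *shallow*, and the others are *deep*. The *margin* of a point in an interval is its distance to the nearer endpoint.

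**Lemma 11** *Fix $k$. In polynomial time one can assign levels, with the law of Section 3.1, and random intervals with the following properties.*

*(i) Each shallow index has a first interval, of length at most $\ell_0$, that contains $\tilde x_i$.*

*(ii) Each index of level $s\ge1$ has a last interval, of length at most $\ell_s$. For a deep index it contains $\tilde x_i$. For a shallow index it is drawn around the endpoint reached in the first interval.*

*(iii) With overwhelming probability, each level $s\ge1$ has at least $N_s/20$ indices, called good, that start their last interval with margin at least $c\theta_s\ell_s$.*

*(iv) If $x_i$ moves from $\tilde x_i$, as a martingale, to an endpoint of each of its intervals in turn, then its final law is within $d^{-k}$ of $G_i$ in $W_1$.*

*Proof.* We omit the subscript $i$.

*Deep levels.* For $s>s_1$, use (T) three times to find values $t,t',t''$ of $1-F$. They lie in $[r^{1.01},r]$ for $r=\ell_s/4$, $r=t/2$ and $r=t'/2$, respectively. In each case $1-F(F^{-1}(1-r))$ will do.

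Draw the interval $[q_G(V),q_G(V')]$, with $V$ uniform on $(1-t,1-t')$ and $V'$ uniform on $(1-t'',1)$. Its length is at most $\ell_s$. It contains the standardized image of $[1-t',1-t'']$, and we let $M_s$ be the middle third of that image. Both the length of $M_s$ and the margins of its points are at least $c\ell_s^{1.021}$. Each endpoint of the interval has density at most $C\ell_s^{-1.031}$ with respect to $G$.

A reserve index with $y\in M_s$ receives level $s$ with probability $8^{-s}/(\beta^2\,\mathbb P(y\in M_s))$. The series $\sum_s8^{-s}\ell_s^{-1.031}$ converges. We can therefore take $s_1$ so large that:

* these probabilities sum to at most one over $s>s_1$;
* the margins are at least $\theta_s\ell_s$ for $s>s_1$;
* $G^{\rm deep}\le\beta^2G$, where $G^{\rm deep}$ is the sub-probability law of the endpoint reached from $y$ on the event that the level is deep.

Let $p$ be the mass of $G^{\rm deep}$. Every other index receives level $s\in\{1,\dots,s_1\}$ with probability $8^{-s}/(1-p)$, and level 0 otherwise, independently of everything else. The levels then have the required law, whatever $U$ is.

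*The residual target.* Let $\nu$ be the law of $\tilde x$ given a shallow level, and put $\chi=(G-G^{\rm deep})/(1-p)$. Since $\tilde x$ and $G$ are centered, the means of $\nu$ and $\chi$ agree up to a negligible error. After changing $\nu$ by a negligible amount in total variation, we may assume that the means agree and that (9) always holds.

The density of $\chi$ with respect to $G$ is $1+O(\beta^2)$. By (2), $|q_\chi-q|\le\omega$ for small $c_0$. By Proposition 8, the distribution function of $\nu$ is within $C\varepsilon^2$ of that of the uniform law on $[-(1-\kappa)\sqrt3,(1-\kappa)\sqrt3]$. Together with (9), this gives

$$q_\nu\ge(1-\kappa)q-C\omega,\qquad\min(q_\nu,b+\omega)\le(1-\kappa)q+C\omega.$$

Only reserve indices can exceed $b+\omega$. Hence, for $b+\omega\le x\le g$, we have $\nu(x,\infty)\le2\beta^2(g-x)\le\chi(x,\infty)$, by (2). As $\omega/\kappa$ is small, we conclude that

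$$q_\nu\ge q_\chi\ \text{ on }(0,\tfrac1{64}],\qquad q_\nu\le q_\chi\ \text{ on }[\tfrac{63}{64},1),\qquad\int_0^u(q_\nu-q_\chi)\ge c\kappa\ \text{ for }u\in[\tfrac1{64},\tfrac{63}{64}]. \tag{10}$$

*Shallow levels.* Let $\lambda_s=4^{-s}\lambda_0$, where $\lambda_0$ is a power of $1/2$ comparable to a small constant times $\sqrt\kappa$. For $1\le s\le s_1$, divide $[1/64,63/64]$ into blocks of length $2\lambda_s$. Within each block, pair $u$ with $u+\lambda_s$. Choose $c_0$ small relative to $\lambda_{s_1}$. Then (2) and the bounds on the density of $\chi$ give

$$c\lambda_s\le q_\chi(u+\lambda_s)-q_\chi(u)\le C\lambda_s.$$

Let $\chi_s$ be the law obtained by moving both quantiles of each pair to their midpoint, and put $\chi_0=\chi$. The operation changes $\int_0^uq_\chi$ by at most $C\lambda_s^2$, and only for $u\in[1/64,63/64]$. So (10) gives $\nu\le_{\rm cx}\chi_s\le_{\rm cx}\chi$.

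Lemma 9 applies to $\nu$ and $\chi_s$, with $\delta=C\kappa$. Each conditional law in the coupling is a mixture of laws on at most two points that have the same mean. Drawing one of these gives the first interval.

On reaching an endpoint, draw its quantile $u$ from the conditional law. The last interval joins the two members of the pair, and is a single point if $u$ is unpaired. A bounded martingale that ends on two given points has a determined terminal law. Thus the final law is $\chi$ on each shallow level, and $G$ overall.

An index with $|\tilde x|\le1.55$ reaches a point of $[-1.6,1.6]$, which must be the midpoint of a pair. Its margin is therefore at least $c\ell_s$. By (9), overwhelmingly at least $d/16$ shallow indices have $|\tilde x|\le1.5$. Binomial concentration proves (iii) for the shallow levels, and also for the deep ones, where all indices are good.

*Computation.* The shallow transitions are found by linear programming on a grid of mesh $\delta=d^{-k-1}$. Round $\tilde x$ without bias to a grid point $x^\circ$. Estimate the law of $x^\circ$ in total variation, and the distribution function of $\chi$ uniformly, to accuracy $\delta$ by simulation.

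The unknowns are the conditional laws, given $x^\circ$, of a landing point $x'$ and a half-width $h$ on the grid. We require $\mathbb E[x'\mid x^\circ]=x^\circ$, and impose the above bounds on lengths and margins with a factor of two to spare. We minimize the $W_1$ distance of $x'\pm h$, with a fair sign, from $\chi$.

The exact solution above gives a feasible point of value $O(\delta)$: shift its landing point by $x^\circ-\tilde x$, and round without bias. The program has polynomial size and need only be solved to accuracy $\delta$. Composing its solution with the initial rounding gives the transitions, and proves (iv). □

### 5.3 The Rounding Procedure

**Proposition 12** *Fix $k$. For $H\in\mathcal H$, a polynomial-time setup yields, with overwhelming probability, a polynomial-time sampler of a vector $z$ with $\|Uz\|_\infty\le2$ and*

$$\|\mathbb Ezz^\top-I-\varepsilon H\|\le\varepsilon/4,\qquad\max_iW_1(\langle u_i,z\rangle,G_i)\le2d^{-k}.$$

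*Proof.* Start from $\tilde z$, and assume the overwhelming events of Lemma 4(iii), (9) and Lemma 11(iii). We proceed in stages. Stage 0 completes all first intervals, and stage $s\ge1$ completes the last intervals of level $s$. In each stage, pivots are taken only from the indices being completed.

For $s<s_2$, put $j_s=\lfloor c_3\theta_s^2N_s\rfloor$, where $c_3$ is a small absolute constant. Note that $j_s\ge c\,d^{0.04}$. Stage $s$ consists of two runs of the walk, both with active indices in $\Lambda_s$.

*First run.* Activate only the intervals to be completed. Stop when at most $j_s$ of them are alive. By (3), $\|\mathbf d\|^2\le C\theta_s^{-6}8^s$ throughout.

*Second run.* Activate in addition the last intervals of the good indices of level $s+1$. For $s=0$, use only those that have completed their first interval. This adds at least $N_{s+1}/40$ indices, which we call *helpers*. Continue until the stage is complete, but abort if fewer than $N_{s+1}/80$ helpers remain alive. By (3), $\|\mathbf d\|^2\le C8^s$, with $C$ independent of $c_3$.

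We show that aborting is negligible. Let $\Delta$ be the displacement in the second run. An abort requires at least $N_{s+1}/80$ helpers to have reached an endpoint, so that

$$\|U\Delta\|^2\ge cN_s\theta_s^2\ell_s^2.$$

The run uses at most $j_s$ pivots. By (4) and Lemma 10, with overwhelming probability,

$$\|U\Delta\|^2\le C8^{-s}\|\Delta\|^2\le Cj_s\ell_s^2\le Cc_3N_s\theta_s^2\ell_s^2.$$

For small $c_3$, these two bounds are incompatible.

Stage $s_2$ is a single run without helpers. There $\|\mathbf d\|^2\le\max_p(R^{-1})_{pp}\le d^{1.01}$, while $\ell_{s_2}^2\le Cd^{-1.2}$.

All moves have conditional mean zero, so second moments add. By Lemma 10, the increase in $\mathbb Ezz^\top$ has norm at most

$$C\sum_{s\ge0}\theta_s^{-6}8^s\ell_s^2+Cd^{-0.19}\le C\kappa\sum_{s\ge0}2^{-0.4s}+o(1)\le C\kappa.$$

With Proposition 8, the total error is at most $C\varepsilon^{3/2}\le\varepsilon/5$. Lemma 11(iv) gives the marginal bound.

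On any of the negligible failure events we output zero. This has a negligible effect on both bounds. Indeed, every moment of $\|\tilde z\|$ is polynomially bounded, and the walk moves $z$ by at most $4\sqrt d\,\|R^{-1}\|^{1/2}$. □

## 6 The Matching Algorithm

Proposition 12 lets us move the covariance by $\varepsilon$ in any admissible direction, with an error of at most $\varepsilon/4$. The error of one sampler can therefore be cancelled by the next.

*Proof of Theorem 1.* Let $R'$ be obtained from $R$ by adding $\pm d^{-3}$ to one symmetric pair of off-diagonal entries. Put $B=U^\top R^{-1}(R'-R)R^{-1}U$. Then $U(I+B)U^\top=R'$ and $u_i^\top Bu_i=0$. By Lemma 4(i), $\|B\|\le d^{-3}\operatorname{tr}R^{-1}\le\varepsilon/2$. Put $\delta=d^{-6}$, and use Proposition 12 with $k=7$.

*Step 1: cancelling the errors.* Let $H_1=2B/\varepsilon$. Given $H_n\in\mathcal H$, build its sampler and put $E_n=\mathbb Ezz^\top-I-\varepsilon H_n$. Then $\|E_n\|\le\varepsilon/4$. Also $u_i^\top E_nu_i=O(d^{-7})$, because $G_i$ has second moment 1.

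Estimate $E_n$ by simulation. Project the estimate, in the Frobenius norm, on the subspace where all $u_i^\top Eu_i$ vanish. The matrices $u_iu_i^\top$ have Gram matrix $R^{(2)}\succeq I/2$, so $E_n$ is within $O(d^{-6.5})$ of that subspace. With polynomially many samples, the result $\hat E_n$ is overwhelmingly within $\delta$ of $E_n$. Set $H_{n+1}=-2\hat E_n/\varepsilon$, which lies in $\mathcal H$.

With $n_0=\lceil\log_2(1/\delta)\rceil$, we have

$$\sum_{n\le n_0}2^{-n}(\varepsilon H_n+E_n)=B+\sum_{n<n_0}2^{-n}(E_n-\hat E_n)+2^{-n_0}E_{n_0}=B+O(\delta).$$

Mix the samplers with weights $2^{-n}$, giving the leftover weight to the last one. Under the mixture, $x=Uz$ satisfies $\|\mathbb Exx^\top-R'\|=O(\delta)$ and $W_1(x_i,G_i)=O(\delta)$.

*Step 2: exact marginals.* Draw $M=d^{13}$ copies of $x$ and rank each coordinate, breaking ties arbitrarily, as in Iman and Conover (1982). To a copy with ranks $r_1,\dots,r_d$, assign the box $\prod_i((r_i-1)/M,\,r_i/M]$ with weight $1/M$. This is a box copula.

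The $L^1$ distance between the score $q_{G_i}(V_i)$ and coordinate $i$ of the chosen copy equals the $W_1$ distance between $G_i$ and the empirical marginal. This is overwhelmingly $O(\delta)$. So the rank correlation matrix of the copula is within $O(\delta)$ of $R'$ entrywise. That matrix is computed exactly from the integrals of Section 2.1, since coordinates are independent within a box.

*Step 3: exact correlations.* Carry out Steps 1 and 2 for both signs and each of the $D=\binom d2$ pairs $e$. Let $R_e^\pm$ be the resulting rank correlation matrices. Solve the $D$ linear equations

$$\sum_ew_e(R_e^+-R_e^-)=\sum_e(2R-R_e^+-R_e^-). \tag{11}$$

The coefficient matrix is $2d^{-3}I$ plus a matrix with absolute row sums $O(d^{-4})$. The right side has entries $O(d^{-4})$. So there is a solution with $|w_e|=O(1/d)$.

Mix the copulas with weights $(1\pm w_e)/(2D)$. They all have the same marginals, so their rank correlations mix linearly. By (11), the result has rank correlation matrix $R$.

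An attempt has polynomially bounded cost and succeeds with overwhelming probability. We repeat it until (11) has a unique solution and that solution lies in $[-1,1]^D$. The output is then always exact. □

## 7 Conclusion

For marginals with small atoms and regular right tails, almost every large correlation matrix can be matched exactly as a rank correlation matrix, in polynomial time in the real-number model. The marginals enter the proof only through the closeness of their scores to the uniform law and the availability of ever finer scores near the top. The operation count therefore does not grow with their scale or with the heaviness of their tails.

The constant $c_0$, the degree of the polynomial, and the dimension at which the guarantee begins are far from practical, and we made no attempt to optimize them or the exponent in (T). It would be useful to know how large the atoms can be, and in particular which Poisson means are admissible. Another question is whether the typicality of $R$ can be replaced by a simple deterministic condition that covers matrices estimated from strongly dependent data.
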